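\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Env}{\mathrm{Env}}
\newcommand{\nx}{\mathrm{next}}
\newcommand{\Like}{\textnormal{\textsc{Like}}}
\newcommand{\Rand}{\textnormal{\textsc{Rand}}}

\title{\bf Below the Discrepancy Barrier in Online Fair Division:\\ Polylogarithmic Envy against a Non-Adaptive Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
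\maketitle

\begin{abstract}
Indivisible goods arrive one by one, and each must be given irrevocably to one of $n$ agents with additive valuations. We ask how close to envy-free the realized allocation can be when the input is fixed in advance and the algorithm may randomize. For values in $[0,1]$ and at least $n^2$ goods, the best known online envy bounds are of order at least $\sqrt n$. They come from multicolor discrepancy, for which $\sqrt n$ is unavoidable even offline. We show that envy is not subject to this barrier.

First, we give a randomized online algorithm such that, on every fixed input and with probability at least $1-\delta$, the allocation after $t$ goods is envy-free up to $O(\log(2t)\log^2(nt/\delta))$ goods, simultaneously for all $t$. There is no multiplicative loss. The algorithm needs no predictions, no bound on the values, and no knowledge of the number of goods, and it uses polynomially many arithmetic operations. The same guarantee holds for chores.

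Second, we show that a power of $\log n$ is necessary. For large $n$, every randomized online algorithm has a fixed input with at most $n\log n$ goods and values in $[1/3,1]$ on which its final envy is $\Omega(\sqrt{\log n})$ with probability $1-o(1)$. Hence, when the number of goods lies between $n\log n$ and a fixed polynomial in $n$, the least $k$ for which envy-freeness up to $k$ goods is achievable online with high probability is $(\log n)^{\Theta(1)}$.
\end{abstract}

\section{Introduction}

An allocation is envy-free if no agent prefers another agent's bundle to her own. With indivisible goods, one asks instead for \emph{envy-freeness up to $k$ goods} (EF$k$), under which any envy disappears once $k$ goods are taken out of the envied bundle. Offline, $k=1$ is always enough \cite{LMMS04}. In \emph{online fair division} \cite{AAGW15}, each of $m$ goods has to be assigned to one of $n$ agents before the next good is seen. The least achievable $k$ then measures how much fairness is lost by not knowing the future.

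If an adaptive adversary chooses the goods, the loss is severe. Benad\`e et al.~\cite{BKPP18} showed that envy must grow polynomially in $m$, even for values in $[0,1]$. Neoh and Teh~\cite{NT26} showed that, for fixed $k$, no positive multiplicative approximation to EF$k$ can be guaranteed, nor even to proportionality up to $k$ goods.

These results direct attention to a \emph{non-adaptive} (or oblivious) adversary, who picks a worst-case input but does not see the algorithm's random choices. In this model, Neoh and Teh~\cite{NT26} compare two rules: \Rand{} picks a uniformly random recipient, and \Like{} picks one among the agents with positive value. Favoring interested agents improves proportionality, but it also increases the variance of envy. For values in $[0,1]$ and $m\ge n\log n$, the better of their two envy bounds is $O(\sqrt{m\log n/n})$. Cohen et al.~\cite{CTW26} show that \Like{} gives a $(1-\eps)$-approximation to EF$k$ with $k=O(\eps^{-1}\log(n/\delta))$, with probability at least $1-\delta$. They also show that no algorithm can approximate EF1 with probability better than $e^{-\Omega(n)}$.

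The known way to avoid both a multiplicative loss and polynomial growth in $m$ is through \emph{multicolor discrepancy}, which makes all bundles nearly equal in value to every agent. Online discrepancy algorithms \cite{ALS21,KRR24,HPVX25} give envy $\sqrt n$ times a logarithmic factor for values in $[0,1]$. Halpern et al.~\cite{HPVX25} show that envy minimization and discrepancy minimization have essentially the same dependence on $m$. The factor $\sqrt n$ cannot be removed along this route, because multicolor discrepancy can be $\Omega(\sqrt n)$ even offline \cite{MM25}. Thus, already for $m=n^2$, both approaches stop at order $\sqrt n$.

This raises three questions about non-adaptive adversaries:
\begin{enumerate}
\item As the number of agents grows, is online envy minimization as hard as multicolor discrepancy?
\item Can exact EF$k$ be achieved for small $k$ with no information about the values or the number of goods?
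\item Does some constant $k$ suffice for every number of agents?
\end{enumerate}
We show that the answers are no, yes, and no.

\subsection{Our Contributions}
All our results concern nonnegative additive valuations (or costs) and a non-adaptive adversary.

\paragraph{1. Polylogarithmic envy for bounded values (Section~\ref{sec:bounded}).}
For values in $[0,1]$ and a known number $m\ge2$ of goods, we keep all envy at $O(\log m\log^2(nm/\delta))$ with probability at least $1-\delta$. The bound holds on every interval of time. For $m\ge n^2$ polynomial in $n$, this is an exponential improvement over the previous bounds, and it separates online envy minimization from multicolor discrepancy.

The algorithm adds two small terms to the probabilities of \Rand{}. The first makes each agent repay her luck on earlier goods through her chances on later goods, at an exchange rate given by her \emph{own} values. Another agent, who uses different exchange rates, still sees random fluctuations in this bundle, and these can be polynomially large. We do not try to cancel them. The second term is a deterministic bias that turns the disagreement between two agents into a gain from trade, so that each prefers her own bundle by a margin. Our main technical result is that this margin can be created online, for all pairs at once, in an amount that matches the variance of the remaining fluctuations up to logarithmic factors.

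\paragraph{2. Exact EF$k$ with no information about future goods (Section~\ref{sec:efk}).}
We then remove both the bound on the values and the knowledge of $m$. With probability at least $1-\delta$, the allocation after $t$ goods is EF$k_t$ for every $t$, where $k_t=O(\log(2t)\log^2(nt/\delta))$. Some dependence on $t$ is unavoidable in a guarantee that covers every prefix (Remark~\ref{rem:time}). Appendix~\ref{app:chores} gives the same result for chores.

\paragraph{3. A lower bound that grows with the number of agents (Section~\ref{sec:lower}).}
Every randomized online algorithm incurs envy $\Omega(\sqrt{\log n})$, with probability $1-o(1)$, on some fixed input with at most $n\log n$ goods and values in $[1/3,1]$. In particular, no constant $k$ is achievable for all $n$. The proof shows that an algorithm with little envy must create a rich family of bundles. An agent whose values follow a random walk then envies one of them.

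\subsection{Related Work}

\paragraph{Online fair division.}
Much recent work concerns proportionality up to one good. Choo et al.~\cite{CFK26} analyze \Rand{} and the use of maximum item value predictions. Neoh and Teh~\cite{NT26} and Du and Sun~\cite{DS26} obtain constant factors from these predictions, while Chen and Long~\cite{CL26} and Cohen et al.~\cite{CTW26} improve on \Rand{} without them. Proportionality constrains only each agent's value for her own bundle, whereas envy-freeness also constrains her value for every other bundle. Kahana et al.~\cite{KSH26} give deterministic guarantees at every prefix, with errors that grow over time. EF1 at every prefix has also been studied when earlier assignments can be revised \cite{HPPZ19} or the whole input is known \cite{ELL25}. We allow neither.

\paragraph{Related techniques.}
Linear feedback from past rounding errors to current probabilities is the idea behind the self-balancing walk of Alweiss et al.~\cite{ALS21}. Garg et al.~\cite{GNS25} use an envy margin that is quadratic in the distance between valuations to absorb independent rounding, in an offline model with random values. In our setting, agents can be arbitrarily close, and the margin has to be built without seeing the future.

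Our offline benchmark is the gradient of a norm, as in spherical and pseudospherical scoring rules \cite{GR07}. To compete with it, we combine the exponential envy potential of Benad\`e et al.~\cite{BKPP18}, a weight update in the style of fixed share \cite{HW98}, and a greedy comparison of the kind used in online load balancing \cite{AAF97}. The step from additive envy to EF$k$ is an online version of the separation into large and small goods used by Manurangsi and Suksompong~\cite{MS22}.

\section{Preliminaries}
\label{sec:prelim}

Write $[z]:=\{1,\dots,z\}$. Logarithms are natural unless a base is shown, and $|\cdot|$ applied to a vector is its Euclidean norm. The agents are $N=[n]$ with $n\ge2$, and the goods $g_1,g_2,\dots$ arrive in this order. Agent $i$ has a nonnegative additive valuation $v_i$. When $g_t$ arrives, the algorithm learns $v_1(g_t),\dots,v_n(g_t)$ and must give the good to one agent permanently. We write $A^t=(A_1^t,\dots,A_n^t)$ for the allocation of the first $t$ goods, and $\Env(A):=\max_{i,j}(v_i(A_j)-v_i(A_i))$.

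\begin{definition}[EF$k$]
An allocation $A$ is \emph{envy-free up to $k$ goods} if, for all agents $i,j$, some $S\subseteq A_j$ with $|S|\le k$ satisfies $v_i(A_i)\ge v_i(A_j\setminus S)$.
\end{definition}

If all values lie in $[0,1]$, then EF$k$ implies $\Env(A)\le k$. The union of an EF$k$ allocation and an EF$k'$ allocation of disjoint sets of goods is EF$(k+k')$.

\paragraph{Randomized algorithms.}
The input is fixed before the algorithm starts. Let $X_j(t)$ indicate that agent $j$ receives $g_t$, and let $p_j(t)$ be the probability of this event given the earlier assignments. The \emph{rounding errors} $\zeta_j(t):=X_j(t)-p_j(t)$ are martingale differences.

We use Freedman's inequality \cite{Fre75} in the following form. If martingale differences are bounded by $b$ in absolute value and their conditional variances always sum to at most $V$, then their sum exceeds $\sqrt{2VL}+bL$ in absolute value with probability at most $2e^{-L}$. Our algorithm always has $p_j(t)\le2/n$. Hence, for any deterministic coefficients $c(s)$, with probability at least $1-2e^{-L}$,
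\begin{equation}
\label{eq:freedman}
\Big|\sum_s c(s)\zeta_j(s)\Big|\le 2\sqrt{\frac Ln\sum_s c(s)^2}+L\max_s|c(s)|.
\end{equation}
The coefficient $c(s)$ may depend on goods that arrive after time $s$. This is where we use that the adversary is non-adaptive.

\section{Polylogarithmic Envy for Bounded Values}
\label{sec:bounded}

In this section there are $T=2^H$ goods, where $H\ge2$ is an integer. A shorter input can be padded with goods of value zero. Fix $\delta\in(0,1)$ and set
\[
L:=\log(4n^2T^2/\delta),\qquad \alpha:=\frac1{2000H},\qquad \gamma:=\frac{\alpha}{48}.
\]
Note that $L\ge H$.

\begin{theorem}
\label{thm:bounded}
There are an absolute constant $C\ge1$ and a randomized online algorithm, given $n$, $T$ and $\delta$, with the following properties on every fixed input with values in $[0,1]$.
\begin{enumerate}
\item[(i)] Always, $\frac2{3n}\le p_j(t)\le\frac4{3n}$ and $|p_j(t)-p_i(t)|\le\frac1{3n}$ for all $i,j,t$.
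\item[(ii)] With probability at least $1-\delta/2$, all agents $i,j$ and all intervals $J\subseteq[T]$ satisfy
\[
\sum_{t\in J}v_i(g_t)\big(X_j(t)-X_i(t)\big)\le B:=\lceil CHL^2\rceil.
\]
\end{enumerate}
\end{theorem}

We work with the values $u_i(t):=\max\{v_i(g_t),1/T\}$. This changes each sum in (ii) by at most one.

The proof has four steps. We first describe how errors are repaid, and bound what remains by a measure of disagreement between two agents. Next, we show that an offline benchmark turns disagreement into a margin. We then obtain a comparable margin online. These three steps are deterministic and concern a fixed set of times $R\subseteq[T]$, which we call a \emph{substream}. In Sections~\ref{sub:repay}--\ref{sub:margin}, sums over times include only times in $R$. The last step averages over many substreams to obtain valid probabilities.

\subsection{Repaying Rounding Errors}
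\label{sub:repay}

For an agent $j$ and a time $s\in R$, let
\[
\nx_j^R(s):=\min\{t\in R: t>s,\ u_j(t)\ge u_j(s)/2\},
\]
with value $\infty$ if there is no such $t$. Agent $j$ will repay a unit of error on $g_s$ with $u_j(s)/u_j(t)$ units of $g_t$, where $t=\nx_j^R(s)$. Call $s$ \emph{open after time $\tau$} if $s\le\tau<\nx_j^R(s)$.

\begin{lemma}
\label{lem:open}
Fix $j$ and $\tau$. At most $H$ times are open after $\tau$. For every $x>0$, those with $u_j(s)\le x$ satisfy $\sum_s u_j(s)\le2x$ and $\sum_s u_j(s)^2\le4x^2/3$.
\end{lemma}

\begin{proof}
If $s<s'$ are both open, then $s<s'<\nx_j^R(s)$, so $u_j(s')<u_j(s)/2$. The first claim follows because all values lie in $[2^{-H},1]$. The other two follow by summing geometric series.
\end{proof}

When $t=\nx_j^R(s)$ is finite, agent $i$'s value for the error and its repayment together is
\[
e_{ij}(s):=u_i(s)-\frac{u_j(s)}{u_j(t)}\,u_i(t).
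\]
In particular, $e_{ii}(s)=0$. The pairs $(s,t)$ depend on $j$. We bound $e_{ij}$ using a family of intervals that is common to all agents.

The \emph{dyadic intervals} are those obtained from $[T]$ by repeated halving. For a dyadic interval $I$, let
\[
\|u_i\|_I:=\Big(\sum_{t\in I\cap R}u_i(t)^H\Big)^{1/H}\le T^{1/H}=2.
\]
If $|I|\ge2$ and $I$ has halves $I_1,I_2$, define
\[
z_i(I):=\big(\|u_i\|_{I_1},\|u_i\|_{I_2}\big)\in\mathbb R^2,
\qquad
d_{ij}(I):=\min_{\beta\ge0}|z_i(I)-\beta z_j(I)|.
\]
Then $d_{ij}(I)\le|z_i(I)|\le3$. The \emph{disagreement} of $i$ with $j$ on an interval $J$ is
\[
S_{ij}^R(J):=\sum_I d_{ij}(I)^2,
\]
where the sum is over the dyadic intervals $I$ with $|I|\ge2$ that meet $J$.

\begin{lemma}
\label{lem:chain}
For all $i,j$ and every interval $J$,
\[
\sum_{s\in J:\ \nx_j^R(s)\in J}e_{ij}(s)^2\le107H\,S_{ij}^R(J).
\]
\end{lemma}

\begin{proof}
For a dyadic interval $I$ meeting $R$, let $\rho(I):=\|u_i\|_I/\|u_j\|_I$. Suppose $I\ne[T]$, let $I^+$ be its parent, and let $\beta$ attain the minimum in $d:=d_{ij}(I^+)$. Both
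\[
\big|\|u_i\|_I-\beta\|u_j\|_I\big|
\quad\text{and}\quad
\big|\|u_i\|_{I^+}-\beta\|u_j\|_{I^+}\big|
\]
are at most $d$. The first is the absolute value of a coordinate of $z_i(I^+)-\beta z_j(I^+)$. By the triangle inequality, the second is at most the $\ell_H$ norm of this vector, which is at most its Euclidean norm. Since $\|u_j\|_{I^+}\ge\|u_j\|_I$, we obtain
\begin{equation}
\label{eq:parent}
|\rho(I)-\rho(I^+)|\le\frac{2d_{ij}(I^+)}{\|u_j\|_I}.
\end{equation}

Let $t=\nx_j^R(s)$ with $s,t\in J$. Then $e_{ij}(s)=u_j(s)(\rho(\{s\})-\rho(\{t\}))$. Say that a dyadic interval \emph{separates} $s$ if it contains exactly one of $s$ and $t$. At most $2H$ intervals separate $s$, and their parents meet $J$. Sum \eqref{eq:parent} along the path from $\{s\}$ to $\{t\}$ in the dyadic tree and apply Cauchy--Schwarz:
\[
e_{ij}(s)^2\le8H\sum_{I\text{ separates }s}d_{ij}(I^+)^2\,\frac{u_j(s)^2}{\|u_j\|_I^2}.
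\]

Now fix $I$ and consider the times $s$ that it separates. Those inside $I$ are all open after the last time of $I$ and have $u_j(s)\le\|u_j\|_I$. Those outside $I$ are all open after the time preceding $I$ and have $u_j(s)\le2u_j(t)\le2\|u_j\|_I$. By Lemma~\ref{lem:open}, the ratios $u_j(s)^2/\|u_j\|_I^2$ sum to at most $4/3+16/3=20/3$. Each parent has two children, and $8\cdot\frac{20}3\cdot2\le107$.
\end{proof}

\subsection{An Offline Benchmark}
\label{sub:benchmark}

Suppose that each agent $j$ receives an extra amount $y_j(t)$ of good $g_t$. Then $i$ prefers her extra amounts to those of $j$ by the margin $\sum_tu_i(t)(y_i(t)-y_j(t))$. The next lemma makes this margin large on a dyadic interval whose values are known. It also bounds the corresponding sum of absolute values. That second bound is what will allow an online rule to compete.

\begin{lemma}
\label{lem:benchmark}
Let $I$ be dyadic with $|I|\ge2$. There are numbers $y_i^*(t)\in[0,1]$, for $i\in N$ and $t\in I\cap R$, such that for all $i,j$ the quantities
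\[
D_{ij}:=\sum_{t\in I}u_i(t)\big(y_i^*(t)-y_j^*(t)\big),
\qquad
\Lambda_{ij}:=\sum_{t\in I}u_i(t)\big|y_i^*(t)-y_j^*(t)\big|
\]
satisfy $D_{ij}\ge d_{ij}(I)^2/6$, $\Lambda_{ij}\le6$, and $\Lambda_{ij}^2\le24H D_{ij}$.
\end{lemma}

\begin{proof}
We may assume that $I$ meets $R$. Write $z_i=z_i(I)$ and $c_i=(c_{i1},c_{i2}):=z_i/|z_i|$. Below, $b$ ranges over the halves $I_b$ that meet $R$. For any other half, $c_{ib}=0$ for all $i$. For $t\in I_b\cap R$, set
\[
f_i(t):=\frac{u_i(t)}{\|u_i\|_{I_b}},
\qquad
y_i^*(t):=c_{ib}f_i(t)^{H-1}.
\]
Thus $u_i(t)=|z_i|c_{ib}f_i(t)$ and $\sum_{t\in I_b}f_i(t)^H=1$. Fix $i,j$ and define
\[
\chi_b:=\sum_{t\in I_b}f_i(t)f_j(t)^{H-1},
\qquad
\omega_b:=\sum_{t\in I_b}f_i(t)\big|f_i(t)^{H-1}-f_j(t)^{H-1}\big|.
\]

We first show that
\begin{equation}
\label{eq:hellinger}
\omega_b^2\le4H(1-\chi_b).
\end{equation}
Let $P:=f_i^H$ and $P':=f_j^H$, which are probability vectors on $I_b\cap R$, and let $\vartheta:=1/H\le1/2$. Each coordinate of $f_if_j^{H-1}=P^\vartheta (P')^{1-\vartheta}$ lies between those of $P$ and $P'$. With Cauchy--Schwarz, this gives $\omega_b\le\|P-P'\|_1\le2|\sqrt P-\sqrt{P'}|$. Next, weighted AM--GM gives the following refinement of Young's inequality \cite{KM10} in each coordinate:
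\[
P^\vartheta (P')^{1-\vartheta}\le2\vartheta\sqrt{PP'}+(1-2\vartheta)P'
=\vartheta P+(1-\vartheta)P'-\vartheta\big(\sqrt P-\sqrt{P'}\big)^2.
\]
Summing yields $1-\chi_b\ge\vartheta|\sqrt P-\sqrt{P'}|^2$, and \eqref{eq:hellinger} follows. In particular, $\chi_b\le1$.

We have $\sum_tu_i(t)y_i^*(t)=|z_i|$ and $\sum_tu_i(t)y_j^*(t)=|z_i|\sum_bc_{ib}c_{jb}\chi_b\le|z_i|$. Hence $\Lambda_{ij}\le2|z_i|\le6$. Since $c_i$ and $c_j$ are unit vectors,
\begin{equation}
\label{eq:bregman}
D_{ij}=|z_i|\Big(\tfrac12|c_i-c_j|^2+\sum_bc_{ib}c_{jb}(1-\chi_b)\Big).
\end{equation}
Taking $\beta=|z_i|/|z_j|$ shows that $d_{ij}(I)\le|z_i||c_i-c_j|$. Therefore $D_{ij}\ge d_{ij}(I)^2/(2|z_i|)\ge d_{ij}(I)^2/6$.

Finally, $|y_i^*-y_j^*|\le|c_{ib}-c_{jb}|f_i^{H-1}+c_{jb}|f_i^{H-1}-f_j^{H-1}|$ on $I_b$. Multiplying by $u_i$ and summing gives
\[
\Lambda_{ij}\le|z_i|\Big(|c_i-c_j|+\sum_bc_{ib}c_{jb}\omega_b\Big).
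\]
Using $\sum_bc_{ib}c_{jb}\le1$, and then \eqref{eq:hellinger} and \eqref{eq:bregman}, we conclude that
\[
\Lambda_{ij}^2\le2|z_i|^2\Big(|c_i-c_j|^2+\sum_bc_{ib}c_{jb}\omega_b^2\Big)\le8H|z_i|D_{ij}\le24HD_{ij}.\qedhere
\]
\end{proof}

\subsection{Creating the Margin Online}
\label{sub:margin}

We begin with a single dyadic interval $I$ and weights $w_{ij}\ge0$ that are fixed at its start. Let $\varphi(x):=e^x-1-x$.

\paragraph{Greedy rule.}
For each ordered pair of agents, maintain the sums
\[
E_{ij}:=\sum_tu_i(t)\big(y_j(t)-y_i(t)\big),
\qquad
\ell_{ij}:=\sum_tu_i(t)\big|y_j(t)-y_i(t)\big|
\]
over the times in $I\cap R$ seen so far. At each time $t\in I\cap R$, choose $y(t)\in[0,\alpha]^n$ to minimize the resulting value of
\[
\Phi:=\sum_{i,j}w_{ij}\big(E_{ij}+4\varphi(\ell_{ij})\big).
\]

\begin{lemma}
\label{lem:greedy}
At the end of $I$,
\[
\sum_{i,j}w_{ij}\exp\big(E_{ij}+\gamma d_{ij}(I)^2\big)\le\sum_{i,j}w_{ij}
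\qquad\text{and}\qquad
\sum_{i,j}w_{ij}e^{\ell_{ij}}\le3\sum_{i,j}w_{ij}.
\]
\end{lemma}

\begin{proof}
We omit the subscripts $ij$, and $E$ and $\ell$ denote final values. Let $\ell_t$ be the value of $\ell$ just before time $t$, and put $\xi_t:=\alpha u_i(t)|y_i^*(t)-y_j^*(t)|$, with $y^*$ from Lemma~\ref{lem:benchmark}. At time $t$, the rule does at least as well as the feasible choice $\alpha y^*(t)$. Summing the increments of $\Phi$ gives
\begin{equation}
\label{eq:compare}
\sum w\big(E+4\varphi(\ell)\big)\le\sum w\Big(-\alpha D+4\sum_t\big(\varphi(\ell_t+\xi_t)-\varphi(\ell_t)\big)\Big).
\end{equation}

Let $\xi:=\sum_t\xi_t=\alpha\Lambda\le1/8$. Because $\varphi$ is convex, replacing $\ell_t$ by the larger number $\ell+\sum_{s<t}\xi_s$ can only increase the $t$th difference. The inner sum then telescopes, so it is at most
\begin{align*}
\varphi(\ell+\xi)-\varphi(\ell)
&=(\varphi(\ell)+\ell)(e^\xi-1)+\varphi(\xi)\\
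&\le\tfrac14\varphi(\ell)+2\xi\ell+\xi^2
\le\tfrac12\varphi(\ell)+9\xi^2.
\end{align*}
Here we used $e^\xi-1\le2\xi$, $\varphi(\xi)\le\xi^2$, $2\xi\ell\le\ell^2/8+8\xi^2$, and $\ell^2/2\le\varphi(\ell)$. By Lemma~\ref{lem:benchmark}, $36\xi^2\le864\alpha^2HD\le\alpha D/2$ and $\alpha D/2\ge4\gamma d^2$. Substituting into \eqref{eq:compare} gives
\begin{equation}
\label{eq:block}
\sum w\big(E+2\varphi(\ell)+4\gamma d^2\big)\le0.
\end{equation}

Put $x:=\gamma d^2\le1/4$. Since $|E|\le\ell$, we have $e^E\le1+E+\varphi(\ell)$ and $e^E\le e^\ell\le2+2\varphi(\ell)$. Thus
\[
e^{E+x}\le e^E+2xe^E\le1+E+2\varphi(\ell)+4x,
\]
and \eqref{eq:block} gives the first claim. For the second, $e^\ell+1\ge3\ell$ implies $E+2\varphi(\ell)\ge2e^\ell-2-3\ell\ge e^\ell-3$. Apply \eqref{eq:block} again.
\end{proof}

Lemma~\ref{lem:greedy} gives a margin only on weighted average. Updating the weights between intervals gives it to every pair.

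\begin{proposition}
\label{prop:margin}
There is a deterministic online rule that chooses $y^R(t)\in[0,1/2000]^n$ for $t\in R$ so that, for all $i,j$ and every interval $J$,
\[
\sum_{t\in J\cap R}u_i(t)\big(y_j^R(t)-y_i^R(t)\big)\le3HL-\gamma S_{ij}^R(J).
\]
\end{proposition}

\begin{proof}
Run a separate process for each level $h\in[H]$. It starts with all $w_{ij}=1$ and applies the greedy rule to the dyadic intervals of length $2^h$ in order. After each interval $I$, it sets
\[
w_{ij}\leftarrow1+w_{ij}\exp\big(E_{ij}+\gamma d_{ij}(I)^2\big).
\]
Let $y^R(t)$ be the sum of the $H$ vectors chosen at time $t$. Its coordinates lie in $[0,H\alpha]=[0,1/2000]$.

Fix a level. By Lemma~\ref{lem:greedy}, each update raises the total weight by at most $n^2$. So all weights are at least one and their sum is at most $n^2T$. Each update multiplies $w_{ij}$ by at least $\exp(E_{ij}+\gamma d_{ij}(I)^2)$. The intervals of this level contained in $J$ are consecutive, so the sum of $E_{ij}+\gamma d_{ij}(I)^2$ over them is at most $\log(n^2T)\le L$.

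At most two further intervals of this level meet $J$. For each of them, the part of $E_{ij}$ coming from $J$ is at most $\ell_{ij}$. The second claim of Lemma~\ref{lem:greedy} gives $\ell_{ij}+\gamma d_{ij}(I)^2\le\log(3n^2T)+9\gamma\le L$. Adding these bounds over all levels proves the proposition.
\end{proof}

\subsection{Combining Repayment and Margin}
\label{sub:rule}

An error of size one cannot be repaid on a single good, since each probability is only about $1/n$. We spread the repayment by averaging over substreams.

Choose a prime $Q\in[2000nL,4000nL]$, and let $q$ be the least integer with $Q^q\ge T$. Identify each time $t$ with the vector in $\mathbb F_Q^q$ formed by the base-$Q$ digits of $t-1$. Each $a\in\mathbb F_Q^q$ partitions $[T]$ into $Q$ substreams according to the value of $\langle a,t\rangle$. Let $R(a,t)$ be the substream containing $t$, and let $\E_a$ denote the average over all $a$. Two distinct times share a substream for exactly a $1/Q$ fraction of the vectors $a$. Define
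\[
\bar y_j(t):=\E_a\,y_j^{R(a,t)}(t),
\qquad
\mu_j(s,t):=\frac{u_j(s)}{u_j(t)}\,\E_a\one\big[t=\nx_j^{R(a,s)}(s)\big].
\]
These numbers are deterministic and can be computed at time $t$. They satisfy
\begin{equation}
\label{eq:kernel}
0\le\mu_j(s,t)\le\frac2Q,
\qquad
\sum_s\mu_j(s,t)\le4.
\end{equation}
For the second bound, fix $a$. The times repaid at $t$ lie in $R(a,t)$, are open after $t-1$, and have value at most $2u_j(t)$, so Lemma~\ref{lem:open} applies.

\paragraph{Allocation rule.}
When $g_t$ arrives, compute
\[
r_j(t):=\sum_{s<t}\mu_j(s,t)\zeta_j(s),
\qquad
x_j(t):=\frac{\bar y_j(t)}n-r_j(t).
\]
If $|r_j(t)|\le1/(7n)$ for every $j$, draw the recipient with probabilities
\begin{equation}
\label{eq:prob}
p_j(t):=\frac1n+x_j(t)-\frac1n\sum_{i\in N}x_i(t).
\end{equation}
Otherwise, draw the recipient uniformly.

The last term of \eqref{eq:prob} makes the probabilities sum to one. It is the same for all agents, so it cancels whenever two bundles are compared. This is why each agent can repay according to her own values.

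\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Whenever \eqref{eq:prob} is used, any two of the numbers $x_j(t)$ differ by at most $(\frac27+\frac1{2000})/n\le1/(3n)$. This proves (i), and so \eqref{eq:freedman} is available.

For agents $i,j$ and an interval $J$, let
\[
Z_{ij}(J):=\sum_{t\in J}u_i(t)\big(\zeta_j(t)-r_j(t)\big)=\sum_sc(s)\zeta_j(s),
\]
where $c(s):=\one[s\in J]\,u_i(s)-\sum_{t\in J}\mu_j(s,t)u_i(t)$. Apply \eqref{eq:freedman} to every $r_j(t)$ and every $Z_{ij}(J)$. There are at most $n^2T^2$ such sums, so all the bounds hold with probability at least $1-2n^2T^2e^{-L}=1-\delta/2$. Assume that they do.

By \eqref{eq:kernel},
\[
|r_j(t)|\le2\sqrt{\frac{8L}{nQ}}+\frac{2L}Q<\frac1{7n}.
\]
Hence \eqref{eq:prob} is used at every time, and
\begin{equation}
\label{eq:decompose}
\sum_{t\in J}u_i(t)\big(X_j(t)-X_i(t)\big)
=\frac1n\sum_{t\in J}u_i(t)\big(\bar y_j(t)-\bar y_i(t)\big)+Z_{ij}(J)-Z_{ii}(J).
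\end{equation}

Let $\bar S:=\frac1n\E_a\sum_RS_{ij}^R(J)$, where $R$ ranges over the $Q$ substreams defined by $a$. By Proposition~\ref{prop:margin}, the first term on the right of \eqref{eq:decompose} is at most
\begin{equation}
\label{eq:drift}
\frac{3HLQ}n-\gamma\bar S\le12000HL^2-\gamma\bar S.
\end{equation}

To bound $Z_{ij}(J)$, write $c(s)=\E_ac^a(s)$, where, with $t=\nx_j^{R(a,s)}(s)$,
\[
c^a(s):=\one[s\in J]\,u_i(s)-\one[t\in J]\,\frac{u_j(s)}{u_j(t)}u_i(t)\in[-2,1].
\]
The second term is zero if $t=\infty$. If both $s$ and $t$ lie in $J$, then $c^a(s)=e_{ij}(s)$. If neither does, then $c^a(s)=0$. Otherwise $s$ is open after the last time of $J$ or after the time preceding $J$. By Lemma~\ref{lem:open}, each substream has at most $2H$ times of this last kind. Jensen's inequality and Lemma~\ref{lem:chain} therefore give
\[
\frac1n\sum_sc(s)^2\le107H\bar S+\frac{8HQ}n.
\]
By \eqref{eq:freedman} and AM--GM,
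\begin{equation}
\label{eq:noise}
|Z_{ij}(J)|\le2\sqrt{107HL\bar S}+O(L\sqrt H)\le\gamma\bar S+\frac{107HL}\gamma+O(L\sqrt H).
\end{equation}
Since $e_{ii}=0$, the same argument gives $|Z_{ii}(J)|=O(L\sqrt H)$.

When \eqref{eq:drift} and \eqref{eq:noise} are substituted into \eqref{eq:decompose}, the terms $\gamma\bar S$ cancel. What remains is $O(HL^2)$, because $1/\gamma=O(H)$ and $H\le L$. Returning from $u_i$ to $v_i$ adds at most one.
\end{proof}

\section{\texorpdfstring{EF$k$}{EFk} in the Fully Online Setting}
\label{sec:efk}

We now allow arbitrary nonnegative values and an unknown number of goods.

\begin{theorem}
\label{thm:main}
There is a randomized online algorithm, given only $n\ge2$ and $\delta\in(0,1)$, with the following property. On every fixed finite or infinite sequence of goods with nonnegative additive values, with probability at least $1-\delta$, the allocation $A^t$ is EF$k_t$ for every $t$, where
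\[
k_t=O\big(\log(2t)\,\log^2(nt/\delta)\big).
\]
The hidden constant is absolute. The algorithm can be implemented so that allocating $g_t$ takes $\mathrm{poly}(n,t,\log(1/\delta))$ arithmetic operations and evaluations of elementary functions.
\end{theorem}

Dividing by each agent's largest value would not be enough, even if that value were known. The envy must be covered by goods in the envied bundle, and these may be much less valuable. We therefore truncate each agent's values at a level that every bundle is likely to reach many times.

\begin{lemma}
\label{lem:truncate}
Let $T$, $L$ and $B$ be as in Section~\ref{sec:bounded}. There is a randomized online algorithm such that, on every fixed input of $T$ goods with nonnegative values, with probability at least $1-\delta$, every $A^\tau$ with $\tau\le T$ is EF$(1400B)$.
\end{lemma}

\begin{proof}
Let $M:=1000nB$. Let $\theta_i(t)$ be the $M$th largest of $v_i(g_1),\dots,v_i(g_t)$, or zero if $t<M$. It is nondecreasing in $t$. When $\theta_i(t)>0$, let $\bar\theta_i(t)$ be the least integer power of two that is at least $\theta_i(t)$. Run the algorithm of Theorem~\ref{thm:bounded} on the values
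\[
\widehat v_i(g_t):=\frac{\min\{v_i(g_t),\theta_i(t)\}}{\bar\theta_i(t)}\in[0,1],
\]
with $\widehat v_i(g_t):=0$ when $\theta_i(t)=0$. These values can be computed online and do not depend on any random choice.

Fix an agent $i$ and a time $\tau$, and write $\theta:=\theta_i(\tau)$. Let $U$ consist of the $\min\{M,\tau\}$ goods that $i$ values most among $g_1,\dots,g_\tau$, with ties broken by arrival time. If $\theta>0$, define, for $t\le\tau$,
\[
b(t):=\frac{\min\{v_i(g_t),\theta\}-\min\{v_i(g_t),\theta_i(t)\}}\theta
=\frac1\theta\int_0^\theta\one[\theta_i(t)<x\le v_i(g_t)]\,dx.
\]
For each $x>0$, fewer than $M$ times satisfy $\theta_i(t)<x\le v_i(g_t)$, because $\theta_i(t)\ge x$ once $M$ goods of value at least $x$ have arrived. Hence $b(t)\in[0,1]$ and $\sum_tb(t)\le M$. The coefficients $\one[g_t\in U]$ have the same two properties.

For coefficients with these properties, the right side of \eqref{eq:freedman} is at most $2\sqrt{1000BL}+L\le65B$. Apply \eqref{eq:freedman} to both families of coefficients, for all $i$, $j$ and $\tau$. There are at most $2n^2T\le n^2T^2$ sums. With probability at least $1-\delta$, all these bounds hold together with Theorem~\ref{thm:bounded}(ii). Assume that they do, and fix $j$.

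By Theorem~\ref{thm:bounded}(i), $|A_j^\tau\cap U|\le\frac{4M}{3n}+65B\le1400B$. It remains to show that $v_i(A_j^\tau\setminus U)\le v_i(A_i^\tau)$. If $\theta=0$, the left side is zero. Otherwise $|U|=M$, and Theorem~\ref{thm:bounded}(i) gives
\[
|A_j^\tau\cap U|\ge\frac{2M}{3n}-65B,
\qquad
\sum_{t\le\tau}b(t)\big(X_j(t)-X_i(t)\big)\le\frac M{3n}+130B.
\]
Apply Theorem~\ref{thm:bounded}(ii) on each maximal subinterval of $[\tau]$ on which $\bar\theta_i$ is defined and constant. The distinct values of $\bar\theta_i$ sum to at most $2\bar\theta_i(\tau)\le4\theta$, so
\[
\sum_{t\le\tau}\min\{v_i(g_t),\theta_i(t)\}\big(X_j(t)-X_i(t)\big)\le4\theta B.
\]
Goods in $U$ are worth at least $\theta$ to $i$, and the other goods are worth at most $\theta$. Therefore
\begin{align*}
v_i(A_j^\tau\setminus U)-v_i(A_i^\tau)
&\le\sum_{t\le\tau}\min\{v_i(g_t),\theta\}\big(X_j(t)-X_i(t)\big)-\theta|A_j^\tau\cap U|\\
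&\le\theta\Big(199B-\frac M{3n}\Big)<0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide the input into consecutive stages $h=1,2,\dots$, where stage $h$ has $2^{2^h}$ goods. In stage $h$, run a new copy of the algorithm of Lemma~\ref{lem:truncate} with failure probability $\delta2^{-h}$. If the input ends during a stage, pad that stage with goods of value zero for the analysis. All copies succeed with probability at least $1-\delta$.

The guarantee in stage $h$ removes $O(2^h(2^h+\log(n/\delta))^2)$ goods. The sum of these bounds over the first $h$ stages has the same order. If $g_t$ belongs to stage $h$, then $2^h\le2\log_2(2t)$. Taking the union of the allocations made in the first $h$ stages gives the stated $k_t$. Appendix~\ref{app:time} bounds the running time.
\end{proof}

\begin{remark}
\label{rem:time}
A guarantee for every prefix cannot have $k_t$ independent of $t$. Fix $n$ and $k$. Neoh and Teh~\cite[proof of Theorem~3.1 and Lemma~A.2]{NT26} give an adaptive strategy with a fixed number $m_0$ of goods under which every sequence of recipients violates EF$k$. There are finitely many such sequences, so the violation is always at least some $\eta>0$. A non-adaptive adversary can guess the recipients and is right with probability $n^{-m_0}$. Repeat this with independent guesses, each time scaling the values by a factor $\lambda$ such that $\lambda\eta$ exceeds every agent's total value for the earlier goods. A correct guess then makes the whole current allocation violate EF$k$. Averaging over the guesses gives fixed inputs on which some prefix violates EF$k$ with probability arbitrarily close to one.
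\end{remark}

\section{A Lower Bound for Randomized Algorithms}
\label{sec:lower}

We now show that $k$ must grow with $n$, even if only the final allocation matters and all values are within a factor of three of each other.

\begin{theorem}
\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$. For every randomized online algorithm, there is a fixed input with at most $n\log n$ goods and values in $[1/3,1]$ on which the final allocation $A$ satisfies
\[
\Pr\big[\Env(A)>c\sqrt{\log n}\big]\ge1-\exp(-n^{1/5}).
\]
On this event, $A$ is not EF$k$ for any $k\le c\sqrt{\log n}$. The statement holds even if the algorithm knows the number of goods.
\end{theorem}

We use a random input that is independent of the algorithm. The proof has two steps. First, a single run contains so many agents that it displays a full decision tree of responses to every possible value sequence. Second, we walk through two such trees together and find an envious pair.

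\paragraph{The input.}
We use values in $[1/2,3/2]$ and rescale at the end. Set
\[
K:=\Big\lfloor\frac{\log n}{20}\Big\rfloor,\quad
r:=\lfloor\sqrt n\rfloor,\quad
b:=\frac{\sqrt K}{8000},\quad
\Delta:=\frac{16b}K,\quad
\eta:=\frac1{16\sqrt K},
\]
and let $n$ be large enough that $b\ge1$. There are $K$ phases, each with $\lfloor n/2\rfloor$ identical goods. Designate $r$ agents as \emph{probes} and $r$ others as \emph{observers}. Each of these $2r$ agents independently draws $K$ independent uniform signs.
\begin{itemize}
\item A probe with signs $\eps$ values each good in phase $h$ at $1+\Delta\eps_h$.
\item An observer with signs $\sigma$ values each good in phase $h$ at $W_h$. Here $W_0:=1$, and $W_h:=W_{h-1}+\eta\sigma_h$ until the first index $\tau$ with $|W_\tau-1|\ge1/4$. From then on, $W$ stays constant.
\item The other $n-2r$ agents value every good at $1$.
\end{itemize}

After phase $h$, put two probes, or two observers, in the same \emph{class} if they have the same first $h$ signs and received the same number of goods in each of the first $h$ phases. Let $\mathcal G$ be the following event: for every $h\in[K]$ and every class after phase $h-1$ with at least $n^{1/4}$ members, each sign occurs as the $h$th sign of at least a third of its members. The $h$th signs are independent of the first $h-1$ phases. By Hoeffding's inequality and a union bound, for large $n$,
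\begin{equation}
\label{eq:good}
\Pr[\mathcal G\text{ fails}]\le4rK\exp(-n^{1/4}/18)\le\exp(-n^{1/5}).
\end{equation}

\begin{lemma}
\label{lem:trees}
Consider a run in which $\mathcal G$ holds and $\Env(A)\le b$. Then every agent receives at most $K/2+2b\le K$ goods. Moreover, for every $\eps\in\{\pm1\}^K$ we can select a probe with signs $\eps$, in such a way that the number $x_h(\eps)$ of goods she receives in phase $h$ depends only on $\eps_1,\dots,\eps_h$. The same holds for the observers, with numbers $x_h'(\sigma)$.
\end{lemma}

\begin{proof}
For large $n$, some agent who values every good at $1$ receives at most $K\lfloor n/2\rfloor/(n-2r)\le K/2+1$ goods. Her envy is at most $b$, which gives the first claim.

We choose a class for every prefix of signs, starting from the class of all probes. Suppose that the class chosen for a prefix of length $h-1$ has at least $n^{1/4}$ members, and fix the next sign. By $\mathcal G$, at least a third of the members have this sign. Since $\sum_{x\ge0}2^{-x-1}=1$, there is an integer $x_h\ge0$ such that at least a $2^{-x_h-1}$ fraction of those members receive exactly $x_h$ goods in phase $h$. Choose their class for the extended prefix.

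The chosen class is nonempty, so $x_1+\dots+x_h\le K$. Its size is therefore at least
\[
r\,6^{-h}\,2^{-(x_1+\dots+x_h)}\ge r\,12^{-K}\ge n^{1/4},
\]
and the construction can continue. For each full sequence, select any member of its class. The argument for the observers is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We show that $\mathcal G$ implies $\Env(A)>b$. Suppose not, and fix a run as in Lemma~\ref{lem:trees}.

A probe with envy at most $b$ receives at least her proportional share minus $b$. That share is at least $\frac12\sum_h(1+\Delta\eps_h)-1$. Hence, for every $\eps$, writing $x_h=x_h(\eps)$,
\[
\sum_h(1+\Delta\eps_h)\big(x_h-\tfrac12\big)\ge-2b.
\]
Lemma~\ref{lem:trees} gives $\sum_h(x_h-\frac12)\le2b$ and $\sum_h|x_h-\frac12|\le3K/2$. Combining each of these with the last display gives
\begin{equation}
\label{eq:probe}
\sum_h\eps_h\big(x_h-\tfrac12\big)\ge-\frac K4,
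\qquad
\sum_hx_h\ge\frac K2-26b.
\end{equation}

With the run fixed, draw new independent uniform signs $\sigma_1,\dots,\sigma_{K+1}$. All expectations below refer to these signs. They define a stopped walk $W_0,\dots,W_{K+1}$ as above, which is a positive martingale with mean one. Their first $K$ entries select an observer. Write $\E_h$ for expectation given $\sigma_1,\dots,\sigma_h$.

We select a probe by choosing her signs in order. Given $\eps_1,\dots,\eps_{h-1}$, let $x^+$ and $x^-$ be the values of $x_h$ for the two choices of $\eps_h$, and let $G_h:=|x^+-x^-|$.
\begin{itemize}
\item If $G_h=0$, take $\eps_h=+1$ when the common value is zero, and $\eps_h=-1$ otherwise.
\item If $G_h\ge1$, take the sign with the smaller $x_h$ when $\sigma_{h+1}=+1$, and the other sign when $\sigma_{h+1}=-1$.
\end{itemize}
Then $G_h$ is determined by $\sigma_1,\dots,\sigma_h$, and $x_h$ is determined by $\sigma_1,\dots,\sigma_{h+1}$. In both cases,
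\begin{equation}
\label{eq:coupling}
\E_h\big[\eps_h(x_h-\tfrac12)\big]\le G_h-\tfrac12,
\qquad
\E_h[x_h]\ge\frac{G_h}2,
\qquad
\E_h[\sigma_{h+1}x_h]=-\frac{G_h}2.
\end{equation}
The first inequality uses that the goods are indivisible. If $G_h=0$, then $\eps_h(x_h-\frac12)\le-\frac12$. If $G_h\ge1$, the expectation equals $(x^+-x^-)/2\le G_h-\frac12$.

By \eqref{eq:probe} and the first part of \eqref{eq:coupling}, $\E\sum_hG_h\ge K/4$. Kolmogorov's inequality gives $\Pr[\tau\le K]\le16\eta^2K=1/16$. By the second part of \eqref{eq:coupling},
\[
\E\sum_hG_h\one[\tau\le h]\le2\,\E\sum_hx_h\one[\tau\le h]\le2K\Pr[\tau\le K]\le\frac K8.
\]
Hence $\E\sum_hG_h\one[\tau>h]\ge K/8$.

Since $W_h=W_{h+1}-\eta\sigma_{h+1}\one[\tau>h]$, the martingale property and the last part of \eqref{eq:coupling} give
\[
\E[W_hx_h]=\E[W_{K+1}x_h]+\frac\eta2\,\E\big[G_h\one[\tau>h]\big].
\]
By \eqref{eq:probe}, the observer's expected value for the probe's bundle is therefore
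\[
\E\sum_hW_hx_h\ge\frac K2-26b+\frac{\eta K}{16}.
\]
In contrast, $x_h'$ depends only on $\sigma_1,\dots,\sigma_h$. Her expected value for her own bundle is thus
\[
\E\sum_hW_hx_h'=\E\Big[W_{K+1}\sum_hx_h'\Big]\le\frac K2+2b.
\]
So some observer envies some probe by at least $\sqrt K/256-28b>b$, a contradiction.

By \eqref{eq:good}, $\Env(A)>b$ with probability at least $1-\exp(-n^{1/5})$ over the input and the algorithm. Some fixed input attains this probability. Multiplying all values in the construction by $2/3$ puts them in $[1/3,1]$ and scales the envy by the same factor. Every input in the construction has $K\lfloor n/2\rfloor\le n\log n$ goods, so this number can be announced in advance.
\end{proof}

\begin{corollary}
\label{cor:summary}
Fix $a>1$, let $n$ be sufficiently large, and let $n\log n\le m\le n^a$. Let $k^*$ be the least $k$ for which some randomized online algorithm returns an EF$k$ allocation with probability at least $1-1/n$ on every fixed input of $m$ goods. Then $k^*=\Omega(\sqrt{\log n})$ and $k^*=O_a(\log^3n)$.
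\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:main} with $\delta=1/n$. For the lower bound, append goods of value zero to the input of Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}

Against a non-adaptive adversary, envy-freeness can be maintained online, with high probability, up to a number of goods that is polylogarithmic in both $n$ and $m$. For the horizons in Corollary~\ref{cor:summary}, this is optimal up to the exponent. The algorithm avoids the $\sqrt n$ barrier because it never makes all bundles look alike. Each agent corrects random errors only in her own valuation. Another agent notices the remaining errors only to the extent that the two disagree, and their disagreement creates a margin that absorbs those errors.

We leave two questions open. What is the correct exponent of $\log n$, between $1/2$ and $3$? If only the final allocation is evaluated, can $k$ be polylogarithmic in $n$ and independent of the number of goods?

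\appendix

\section{Chores}
\label{app:chores}

Suppose that $v_i(g_t)\ge0$ is agent $i$'s cost for the chore $g_t$. An allocation is EF$k$ for chores if, for all $i,j$, some $S\subseteq A_i$ with $|S|\le k$ satisfies $v_i(A_i\setminus S)\le v_i(A_j)$.

\begin{theorem}
Theorem~\ref{thm:main} also holds for chores with nonnegative additive costs.
\end{theorem}

\begin{proof}
In the allocation rule, reverse the sign of the bias by taking $x_j(t):=-\bar y_j(t)/n-r_j(t)$. The bounds on the probabilities are unchanged, and \eqref{eq:decompose} becomes
\[
\sum_{t\in J}u_i(t)\big(X_i(t)-X_j(t)\big)
=\frac1n\sum_{t\in J}u_i(t)\big(\bar y_j(t)-\bar y_i(t)\big)+Z_{ii}(J)-Z_{ij}(J).
\]
The first term is the one bounded in \eqref{eq:drift}, and our bounds on $Z_{ii}$ and $Z_{ij}$ are two-sided. So Theorem~\ref{thm:bounded} holds with $X_i-X_j$ in place of $X_j-X_i$.

In Lemma~\ref{lem:truncate}, remove $A_i^\tau\cap U$ from agent $i$'s own bundle. Then
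\[
v_i(A_i^\tau\setminus U)-v_i(A_j^\tau)\le\sum_{t\le\tau}\min\{v_i(g_t),\theta\}\big(X_i(t)-X_j(t)\big)-\theta|A_i^\tau\cap U|.
\]
The same estimates, with the two bundles exchanged, show that the right side is at most zero and that $|A_i^\tau\cap U|\le1400B$. The division into stages is unchanged.
\end{proof}

\section{Running Time}
\label{app:time}

The stage containing $g_t$ has $T\le\max\{4,t^2\}$ goods. There are $Q^q\le QT$ vectors $a$, and hence at most $Q^2T$ substreams, each with $H$ levels. The only operation that is not given by an explicit formula is the minimization in the greedy rule.

It is enough to perform each minimization to within an additive error of $\frac1T\sum_{i,j}w_{ij}$. This adds at most $\frac{|I|}T\sum_{i,j}w_{ij}$ to the right sides of \eqref{eq:compare} and \eqref{eq:block}. The factors $1$ and $3$ in Lemma~\ref{lem:greedy} then become $1+|I|/T$ and $4$. The product of the factors $1+|I|/T$ over one level is at most $e$, so the total weight stays at most $en^2T$, and $e^{\ell_{ij}}\le4en^2T$. Since $T\ge4$, we still have $\log(4en^2T)+9\gamma\le L$. Thus Proposition~\ref{prop:margin} holds as stated.

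Each minimization is over the box $[0,\alpha]^n$. Its objective is convex, because $\varphi$ is convex and nondecreasing on $[0,\infty)$. After division by $\sum_{i,j}w_{ij}$, its Lipschitz constant is polynomial in $n$ and $T$, by the bound on $e^{\ell_{ij}}$. Projected subgradient descent therefore reaches accuracy $1/T$ in $\mathrm{poly}(n,T)$ steps.

\end{document}
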